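# Recombining Monte Carlo experiments: the optimal exponent for estimating a minimax design

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $N$-point design that minimizes the maximal expected error of a regression estimate is to be found from $n$ Monte Carlo runs with uniformly drawn designs and parameters. Hertel and Kohler keep one error value per run. We determine, up to logarithmic factors, how much can be gained by keeping the simulated observations. Design points and parameters range over cubes, the observations of a run are independent, and the error is a known bounded function whose expectation has Hölder smoothness $s$. The law of an observation is unknown and has smoothness $\alpha\in(0,s]$ in the parameter, measured in total variation.

Recombining observations from different runs gives regret $n^{-1/\kappa}$ up to logarithmic factors, for an explicit $\kappa$. A matching lower bound holds already for the truncated absolute error of the sample mean. As a function of $\alpha$, the exponent $\kappa$ is a staircase with $N$ plateaus. For fixed $\alpha$ it is bounded in $N$, whereas the worst-case exponent for methods based on error values grows linearly in $N$. Cost is counted in simulated observations, not in computing time.

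*AMS classification:* Primary 62K05; secondary 62C20, 62G08, 65C05.

*Key words and phrases:* Optimal design, Monte Carlo, minimax lower bound, U-statistics, rate of convergence.

## 1 Introduction

Before an expensive experiment such as a fatigue test is carried out, its design can be tried on a computer. Suppose that a function $r_p$ with unknown parameter $p\in\mathcal P\subseteq\mathbb R^{d_p}$ will be estimated from observations at $N$ points $z=(z^{(1)},\dots,z^{(N)})$ of a set $D\subseteq\mathbb R^{d_z}$. Let $m(z,p)$ be the expected error of the estimate. We look for a design with small regret

$$\operatorname{reg}(z)=\max_{p\in\mathcal P}m(z,p)-\min_{z'\in D^N}\max_{p\in\mathcal P}m(z',p).$$

Hertel and Kohler (2012) simulate the experiment for $n$ uniformly drawn pairs $(z,p)$, record the $n$ errors, and estimate $m$ by kernel regression. They prove that the regret of the resulting design tends to zero. Their regression problem has dimension $Nd_z+d_p$, so each further design point slows the method down.

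The errors are not all that the simulation produces. A run whose design is far from $z$ may still contain an observation near $z^{(1)}$, and another run may contain one near $z^{(2)}$. From such pieces one can assemble new data sets. The obstacle is that no two runs share a parameter value, so an assembled data set has the wrong distribution. We determine the price of this obstacle.

Let $D$ and $\mathcal P$ be cubes, let the error be known and bounded, and let the observations within a run be independent. Let $m$ have smoothness $s$, and let the unknown law of one observation have smoothness $\alpha\in(0,s]$ in $p$. Put

$$A_k=2+\frac{kd_z+d_p}{s},\qquad B_k=\frac{A_k}{k}+\frac{k-1}{k^2}\cdot\frac{d_p}{\alpha},\qquad \kappa=\max_{1\le k\le N}\min\{A_k,B_k\}.\tag{1}$$

We show that, in the worst case and up to logarithmic factors, the number of simulated observations needed for regret $\varepsilon$ is

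- $\varepsilon^{-A_N}$ if only the errors of the runs are kept;
- $\varepsilon^{-\kappa}$ if the observations of the same runs are kept;
- $\varepsilon^{-A_1}$ if every call of the simulator may be chosen sequentially.

As $\alpha$ decreases, $\kappa$ climbs from $A_1$ to $A_N$ and rests at every $A_k$ on the way. It never exceeds $A_1+\sqrt{d_zd_p/(s\alpha)}$. Thus any fixed Hölder regularity of the simulator stops the exponent from growing with $N$.

Formula (1) can be read as follows. To see an interaction between $k$ observations, one may wait for runs in which $k$ design points are in the right place at once, which costs $\varepsilon^{-A_k}$. Alternatively one may collect them from $k$ runs whose parameters agree to within $\varepsilon^{1/(k\alpha)}$, which costs $\varepsilon^{-B_k}$. One pays the smaller price, for the worst $k$.

### 1.1 Discussion of related results

Fitting a surface to simulated utilities goes back to Müller and Parmigiani (1995). Huan, Jagalur and Marzouk (2024) survey computational design. If $m$ is treated as a general smooth function, the sup-norm rate of Stone (1982) leads to regret of order $(\log n/n)^{1/A_N}$. For the optimization of general smooth functions see Wang, Balakrishnan and Singh (2019) and Paquier et al. (2026). These results do not use the product structure of a data set.

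The reuse of simulations is an established idea. Drovandi and Pettitt (2013) share precomputed simulations between designs. Feng and Song (2020) share them between parameters by means of likelihood ratios, which are not available here. Kuntz, Crucinio and Johansen (2022) recombine independent components in order to integrate against a product measure. We are not aware of a minimax analysis in which the components were generated at different parameter values.

Mathematically, the closest work concerns a smooth target with rough nuisance functions: Robins et al. (2008, 2009), Shen et al. (2020), and especially Kennedy et al. (2024). With $d_z=0$ and equally smooth nuisance functions, $B_1$ and $B_2$ are the two exponents which Kennedy et al. obtain for conditional treatment effects. Our first change of regime is their elbow, and we use their principle of localized mixtures of random signs. The new features are the interactions of all orders $k\le N$ and their competition with complete runs, which together create the staircase. Their lower bound also uses a covariate density with gaps, whereas our runs must be uniform.

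Our estimate uses U-statistics (Hoeffding (1948)) and the construction of Smolyak (1963) in the combination form of Griebel, Schneider and Zenger (1992). Related truncations occur in Robins et al. (2008) and in the multi-index Monte Carlo method of Haji-Ali, Nobile and Tempone (2016).

### 1.2 Notation

We set $d=Nd_z+d_p$. The relation $a\lesssim b$ means that $a$ is at most a constant times $b$. Constants, and the meaning of "sufficiently large $n$", depend only on $N,d_z,d_p,s,\alpha$ and the number $C$ below. The norm of a signed measure is $\|\mu\|=\sup_{|F|\le1}\int F\,d\mu$, and $KL$ is the Kullback–Leibler divergence. For the standard inequalities between divergences see Tsybakov (2009), Chapter 2.

Let $\beta=j+\lambda$ with $j\in\mathbb N_0$ and $\lambda\in(0,1]$. Then $\|f\|_\beta$ is the smallest number that bounds the absolute values of all partial derivatives of order at most $j$ and the $\lambda$-Hölder constants of those of order $j$. For a smooth function on a cube and $0<h\le1$, treating distances below and above $h$ separately gives

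$$|\partial^a f|\lesssim h^{\beta-|a|}\ \text{ for all }|a|\le\lceil\beta\rceil\quad\Longrightarrow\quad\|f\|_\beta\lesssim1.\tag{2}$$

### 1.3 Outline

Section 2 describes the model and the estimate. The bounds are stated in Section 3, evaluated in an example in Section 4, and proved in Section 5.

## 2 Definition of the estimate of the optimal design

Let $D=[0,1]^{d_z}$ and $\mathcal P=[0,1]^{d_p}$ with $d_z,d_p\ge1$. A *simulator* is a Markov kernel $Q_{x,p}$ from $D\times\mathcal P$ to a measurable space $\mathcal W$. It gives the law of one observation at the point $x$ under the parameter $p$.

The regression estimate and its error criterion enter only through a known measurable function $Err:D^N\times\mathcal P\times\mathcal W^N\to[0,1]$. Thus

$$m(z,p)=\int Err(z,p,w)\,\Big(\bigotimes_{j=1}^NQ_{z^{(j)},p}\Big)(dw).$$

Fix $0<\alpha\le s$ and $C\ge1$. Let $\mathcal Q$ be the class of simulators with the following properties.

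**(A1)** $\|m\|_s\le C$.

**(A2)** For every $x\in D$ and every measurable $F:\mathcal W\to[-1,1]$, the function $p\mapsto\int F\,dQ_{x,p}$ has $\|\cdot\|_\alpha$-norm at most $C$.

It is natural to allow $\alpha<s$. Adding uniform noise to a smooth function $r_p(x)$ gives a law that is in general only Lipschitz in total variation, although $m$ is as smooth as $Err$ and $r_p(x)$ are.

The *runs* $(Z_i,P_i,W_i)$, $i=1,\dots,n$, are independent. The pair $(Z_i,P_i)$ is uniform on $D^N\times\mathcal P$. Given this pair, the $W_i^{(j)}$ are independent with laws $Q_{Z_i^{(j)},P_i}$. The error of the run is $Y_i=Err(Z_i,P_i,W_i)$.

We need one family of kernels. Partition $[0,1]^{d'}$ into dyadic cubes of side $2^{-l}$. Let $K_l(x,y)$ be the kernel of the $L_2$-projection onto the functions that are, on each cube, polynomials of degree at most $\lceil s\rceil$ in each variable. Let $\bar K_l(x,y)$ be $2^{ld'}$ if $x$ and $y$ lie in the same cube, and zero otherwise. Both kernels are products over the coordinates, and we use the same symbols in every dimension. Scaling and Taylor's formula give

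$$|K_l|\lesssim\bar K_l,\qquad\Big|\int K_l(x,y)f(y)\,dy-f(x)\Big|\lesssim2^{-l\beta}\|f\|_\beta\quad(\beta\in\{\alpha,s\}).\tag{3}$$

*In a first step* we set

$$b=2\lceil4(d+3)\log n\rceil+1,\qquad\nu=\Big\lfloor\frac n{(N+1)b}\Big\rfloor,\qquad\tau=\nu^{-1/\kappa},$$

$$H=\Big\lceil\frac{\log_2(1/\tau)}s\Big\rceil,\qquad J=\Big\lceil\frac{\log_2(1/\tau)}\alpha\Big\rceil,\qquad L=\Big\lfloor\frac{\log_2\nu}{d_p}\Big\rfloor.$$

We form $b$ disjoint batches of runs. Each batch consists of groups $0,\dots,N$ with $\nu$ runs each.

*In a second step* we recombine the runs of a batch. Let $\mathbf l\in\{0,\dots,L+1\}^N$ and $S=\{j:l_j\le L\}$. Take one run $(Z_{[j]},P_{[j]},W_{[j]})$ from each group $j$. For every $j\in S$, replace the $j$-th design point and observation of run $[0]$ by those of run $[j]$. Call the result $(\tilde Z,\tilde W)$. For a target point $(z,p)$ put

$$\Phi=K_H\big((z,p),(\tilde Z,P_{[0]})\big)\cdot\prod_{j\in S}K_{l_j}(P_{[0]},P_{[j]})\cdot Err(\tilde Z,P_{[0]},\tilde W).$$

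Let $U_{\mathbf l}(z,p)$ be the average of $\Phi$ over all $\nu^{N+1}$ choices of runs.

*In a third step* we cancel most of the bias caused by the unequal parameters. With $\Lambda=\{\mathbf l\in\{0,\dots,L+1\}^N:\sum_jl_j\le J\}$, define

$$V(z,p)=\sum_{\mathbf l\in\Lambda}a_{\mathbf l}U_{\mathbf l}(z,p),\qquad a_{\mathbf l}=\sum_{e\in\{0,1\}^N:\ \mathbf l+e\in\Lambda}(-1)^{e_1+\dots+e_N}.$$

*In the last step* we take the median of the $b$ values of $V$ at each point of the grid of mesh $2^{-H}/\lceil s\rceil$ in $[0,1]^d$. Tensor Lagrange interpolation of these medians on each dyadic cube of side $2^{-H}$ gives a continuous function $m_n$. Our design $\hat z_n$ is the lexicographically first minimizer of $\max_pm_n(z,p)$.

## 3 Main results

**Theorem 1.** *In the setting of Section 2, let $Q\in\mathcal Q$ and let $\kappa$ be given by (1). For sufficiently large $n$, with probability at least $1-n^{-2}$,*

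$$\operatorname{reg}(\hat z_n)\lesssim(\log n)^N\Big(\frac{\log n}n\Big)^{1/\kappa}.$$

*The same bound holds for $\mathbf E\operatorname{reg}(\hat z_n)$.*

We compare three kinds of possibly randomized procedures, all of which know $Err$, $s$, $\alpha$ and $C$. The minimax regret $\inf_{\hat z}\sup_{Q\in\mathcal Q}\mathbf E\operatorname{reg}(\hat z)$ is denoted by

- $R_n^{\rm err}$ if $\hat z$ uses $(Z_i,P_i,Y_i)_{i\le n}$;
- $R_n^{\rm obs}$ if $\hat z$ uses $(Z_i,P_i,W_i)_{i\le n}$;
- $R_n^{\rm seq}$ if $\hat z$ uses $nN$ fresh observations at sequentially chosen points $(x,p)$.

Our lower bounds hold for a constant regression function, its least squares estimate, and the truncated absolute error:

$$\mathcal W=\mathbb R,\qquad r_p\equiv p^{(1)},\qquad Err(z,p,w)=\min\Big\{1,\Big|\frac1N\sum_{j=1}^Nw^{(j)}-p^{(1)}\Big|\Big\}.\tag{4}$$

All simulators constructed for them have mean $r_p$. Only the shape of the noise is unknown.

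**Theorem 2.** *Assume (4). There is $C_0=C_0(N,d_z,d_p,s,\alpha)$ such that, for $C\ge C_0$ and sufficiently large $n$,*

$$R_n^{\rm obs}\gtrsim n^{-1/\kappa}.$$

The next result supplies the two benchmarks. Its upper bounds are routine.

**Theorem 3.** *For every $Err$ as in Section 2 and sufficiently large $n$,*

$$R_n^{\rm err}\lesssim(\log n/n)^{1/A_N},\qquad R_n^{\rm seq}\lesssim(\log n/n)^{1/A_1}.$$

*If (4) holds and $C$ is at least a constant depending on $N,d_z,d_p,s,\alpha$, then also*

$$R_n^{\rm err}\gtrsim n^{-1/A_N},\qquad R_n^{\rm seq}\gtrsim n^{-1/A_1}.$$

**Remark 1.** Let $N\ge2$ and $\gamma=d_p/\alpha$. The $A_k$ increase, $B_1=A_1$, and $B_2>B_3>\cdots$. For $k\ge2$ we have $B_k\ge A_k$ exactly when $\gamma\ge kA_k$. For $k\ge1$ we have $B_{k+1}\le A_k$ exactly when

$$\gamma\le\gamma_k:=(k+1)\Big(A_k-\frac{d_z}{ks}\Big).$$

Hence $\kappa=A_1$ for $\gamma\le\gamma_1$, and $\kappa=A_N$ for $\gamma\ge NA_N$. For $1<k<N$ we have $\kappa=A_k$ on the nondegenerate interval $[kA_k,\gamma_k]$. Between the plateaus $k$ and $k+1$ we have $\kappa=B_{k+1}$.

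In terms of worst-case exponents, uniform runs are therefore as good as any sequential scheme if and only if $\alpha\ge sd_p/(4s+2d_p)$. Keeping only the errors loses nothing if and only if $\alpha\le d_p/(NA_N)$.

**Remark 2.** We have $A_k\le A_1+kd_z/s$ and $B_k\le A_1+\gamma/k$. A minimum is at most a geometric mean, so

$$\kappa\le A_1+\sqrt{d_zd_p/(s\alpha)}\qquad\text{for every }N.$$

The constants and logarithmic factors do depend on $N$.

**Remark 3.** Evaluations of $Err$ are free in our accounting. A direct implementation uses up to $n^{N+1}$ of them, apart from logarithmic factors. The results are relevant when the simulator is the expensive part, or when only a stored simulation is available. We do not determine the optimal logarithmic factors.

**Remark 4.** Assumption (A2) asks for no regularity in $x$. The simulators in the proof of Theorem 2 are $\alpha$-smooth jointly in $(x,p)$, so that stronger assumption would not improve $\kappa$. Our lower bound for $R_n^{\rm err}$ does use roughness in $x$.

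## 4 Application to the dimensions of a fatigue test

The fatigue test of Hertel and Kohler has $N=7$, $d_z=1$ and $d_p=4$. For a problem of these dimensions that satisfies our assumptions with $s=1$, we get $A_k=6+k$ and the values in Table 1. We do not verify the assumptions for their particular model.

| $\alpha$ | $[1/3,1]$ | $1/4$ | $1/6$ | $1/8$ | $1/10$ | $(0,4/91]$ |
|---|---|---|---|---|---|---|
| $\kappa$ | $7$ | $8$ | $25/3$ | $9$ | $10$ | $13$ |

Table 1: The exponent $\kappa$ for $N=7$, $d_z=1$, $d_p=4$, $s=1$.

In the worst case every method based on error values needs at least of order $\varepsilon^{-13}$ runs. If $\alpha\ge1/3$, recombination needs $\varepsilon^{-7}$ of the same runs up to logarithmic factors, and no sequential scheme has a better worst-case exponent.

## 5 Proofs

### 5.1 Auxiliary results

The first two lemmas control the bias and the variance of $V$.

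**Lemma 1.** *For $Q\in\mathcal Q$ and all $(z,p)$ we have $|\mathbf EV(z,p)-m(z,p)|\lesssim(L+2)^N\tau$.*

**Proof.** Define the signed measures

$$Q^{-1}_{x,p}=0,\qquad Q^l_{x,p}=\int K_l(p,p')Q_{x,p'}\,dp'\quad(0\le l\le L),\qquad Q^{L+1}_{x,p}=Q_{x,p},$$

and $\Delta^l=Q^l-Q^{l-1}$. By (A2) and (3), $\|Q^l_{x,p}-Q_{x,p}\|\lesssim2^{-l\alpha}$. Hence $\|\Delta^l_{x,p}\|\lesssim2^{-l\alpha}$ for $0\le l\le L+1$.

Let $m_{\mathbf l}(z,p)$ be the integral of $Err(z,p,\cdot)$ against $\bigotimes_jQ^{l_j}_{z^{(j)},p}$. The pair $(\tilde Z,P_{[0]})$ and the $P_{[j]}$, $j\in S$, are independent and uniform. Given them, the $\tilde W^{(j)}$ are independent, with parameter $P_{[j]}$ for $j\in S$ and $P_{[0]}$ otherwise. Integrating first over $\tilde W$ and the $P_{[j]}$ gives

$$\mathbf EU_{\mathbf l}(z,p)=\int K_H((z,p),y)\,m_{\mathbf l}(y)\,dy.$$

Expanding the differences shows that

$$\sum_{\mathbf l\in\Lambda}a_{\mathbf l}\bigotimes_jQ^{l_j}_{z^{(j)},p}=\sum_{\mathbf l\in\Lambda}\bigotimes_j\Delta^{l_j}_{z^{(j)},p}.$$

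The sum on the right, extended over all of $\{0,\dots,L+1\}^N$, equals $\bigotimes_jQ_{z^{(j)},p}$. Each omitted term has norm $\lesssim2^{-J\alpha}\le\tau$. Therefore $|\sum_\Lambda a_{\mathbf l}m_{\mathbf l}-m|\lesssim(L+2)^N\tau$ everywhere. Now apply (3), (A1) and $2^{-Hs}\le\tau$. □

**Lemma 2.** *For every simulator, every $\mathbf l\in\Lambda$ and all $(z,p)$ we have $\operatorname{Var}U_{\mathbf l}(z,p)\lesssim\tau^2$.*

**Proof.** By (3), $|\Phi|\lesssim\bar\Phi$, where

$$\bar\Phi=\bar K_H(p,P_{[0]})\prod_{j=1}^N\bar K_H(z^{(j)},\tilde Z^{(j)})\prod_{j\in S}\bar K_{l_j}(P_{[0]},P_{[j]}).$$

For $T\subseteq\{0\}\cup S$, let $\mathbf E_T$ denote conditional expectation given the runs $[j]$, $j\in T$. In the Hoeffding decomposition of $\Phi$, the component indexed by $T$ is an orthogonal projection of $\mathbf E_T\Phi$. Averaging over the groups divides its variance by $\nu^{|T|}$. Thus

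$$\operatorname{Var}U_{\mathbf l}\lesssim\sum_{\emptyset\ne T\subseteq\{0\}\cup S}v_T,\qquad v_T=\nu^{-|T|}\,\mathbf E(\mathbf E_T\bar\Phi)^2.$$

Put $\lambda_j=\max\{1,\nu2^{-l_jd_p}\}$. By the choice of $L$, this equals $\nu2^{-l_jd_p}$ for $j\in S$ and $1$ for $j\notin S$.

*Case $0\in T$.* Let $R=(T\setminus\{0\})\cup(\{1,\dots,N\}\setminus S)$ and $k=|R|$. The factors of $\bar\Phi$ belonging to $j\in S\setminus T$ integrate to one. Squaring the others and integrating gives

$$v_T=\frac{2^{H(kd_z+d_p)}}{\nu\prod_{j\in R}\lambda_j}.$$

If $k=0$, this is $\lesssim\tau^2/(\nu\tau^{A_1})\le\tau^2$.

*Case $0\notin T$.* Let $R=T$ and $k=|R|$. Now

$$\mathbf E_T\bar\Phi=\prod_{j\in R}\bar K_H(z^{(j)},Z^{(j)}_{[j]})\int\bar K_H(p,y)\prod_{j\in R}\bar K_{l_j}(y,P_{[j]})\,dy.$$

Since $\int\bar K_l(y,p')\bar K_l(y',p')\,dp'=\bar K_l(y,y')$, its second moment is

$$2^{Hkd_z}\iint\bar K_H(p,y)\bar K_H(p,y')\prod_{j\in R}\bar K_{l_j}(y,y')\,dy'\,dy.$$

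Choose any $j^*\in R$. Bound $\bar K_H(p,y')$ and the factors with $j\ne j^*$ by their maxima. What remains integrates to one.

In both cases, for $k\ge1$ and any $j^*\in R$, we have shown

$$v_T\le\frac{2^{H(kd_z+d_p)}}{\nu\prod_{j\in R\setminus\{j^*\}}\lambda_j}.$$

Take $j^*$ with the largest level. Then $\sum_{j\in R\setminus\{j^*\}}l_j\le(k-1)J/k$, so the product is at least $\max\{1,\nu2^{-Jd_p/k}\}^{k-1}$. Inserting the definitions of $H$ and $J$ yields

$$v_T\lesssim\frac{\tau^2}{\max\{\nu\tau^{A_k},(\nu\tau^{B_k})^k\}}\le\tau^2,$$

because $\min\{A_k,B_k\}\le\kappa$ and $\nu\tau^\kappa=1$. □

The next two lemmas prepare the lower bounds. Here, and in the proofs of the lower bounds, no constant depends on $C$. So $C_0$ can be taken as the largest of the smoothness bounds that occur.

Cut $D$ along the first coordinate into $N$ disjoint slabs $D_1,\dots,D_N$ of equal width. Let $\chi(z)$ be one if each slab contains exactly one point of $z$, and zero otherwise. Let $\mathcal C=\{*\}\cup\{0,1\}^{d_p}$.

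**Lemma 3.** *Assume (4). There are constants $m_0$ and $\delta_0>0$, and a density $\varphi_N$, such that to every family of measurable functions $\mu_c:D\times\mathcal P\to[-1,1]$, $c\in\mathcal C$, there corresponds a simulator with mean $r_p$ and the following properties.*

*(a) The expected error is $m(z,p)=m_0+\delta_0\chi(z)\sum_c\prod_{t=1}^N\mu_c(z^{(t)},p)$.*

*(b) Given $(z,p)$, the sum $\sum_t(W^{(t)}-p^{(1)})$ has density $\varphi_N\cdot\big(1+\sum_cv_{z,c}\prod_t\mu_c(z^{(t)},p)\big)$. The functions $v_{z,c}$ do not depend on $\mu$, and $\sum_c|v_{z,c}|\le1/2$.*

*(c) An observation at $(x,p)$ can be generated from independent $\{-1,1\}$-valued bits with means $\mu_c(x,p)$, by a randomization that does not depend on $\mu$.*

*(d) The norms in (A2) are $\lesssim1+\sup_{x,c}\|\mu_c(x,\cdot)\|_\alpha$.*

**Proof.** Let $\varphi$ be an even Schwartz density whose Fourier transform is nonnegative and supported in $[-1,1]$. One obtains it by squaring and normalizing the Fourier transform of a nonzero, nonnegative, even $C^\infty$ function supported in $[-1/2,1/2]$. Its $N$-fold convolution $\varphi_N$ satisfies $\varphi_N(0)>0$ by Fourier inversion. Put

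$$\rho(w)=\min\{1,|w|/N\},\qquad\beta(\omega)=\int\rho(w)\varphi_N(w)\cos(\omega w)\,dw.$$

The even function $\rho\varphi_N$ is not differentiable at zero, so its Fourier transform $\beta$ does not have bounded support.

We can therefore choose frequencies $\omega_{c,e}>2$, for $c\in\mathcal C$ and $e\in\{-1,1\}^N$, at mutual distances greater than $2$ and with $\beta(\omega_{c,e})\ne0$. Choose $\zeta_{c,e}\in\mathbb C$ with $\zeta_{c,e}^N=e_1\cdots e_N/\beta(\omega_{c,e})$, and set

$$u_{j,c}(w)=\delta\sum_ee_j\big(\zeta_{c,e}\exp(\mathrm i\omega_{c,e}w)+\bar\zeta_{c,e}\exp(-\mathrm i\omega_{c,e}w)\big).$$

Take $\delta>0$ so small that $\sum_c|u_{j,c}|\le1$. For $x\in D_j$, let $W-p^{(1)}$ have the density

$$\varphi\cdot\Big(1+\sum_c\mu_c(x,p)u_{j,c}\Big).\tag{5}$$

The Fourier transform of $\varphi u_{j,c}$ vanishes near zero. Hence (5) has integral one and mean zero.

Replacing $\mu_c$ in (5) by a bit with mean $\mu_c$ proves (c). The functions $\varphi$ and $\varphi u_{j,c}$ are Schwartz functions. So the integrals of their translates by $p^{(1)}$ against any $|F|\le1$ have derivatives of every order that are bounded uniformly in $F$. This proves (d).

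The convolution of $N$ functions $\varphi(w)\exp(\mathrm i\omega_tw)$ is $\varphi_N(w)\exp(\mathrm i\omega w)$ if all $\omega_t$ equal $\omega$. It vanishes if two of the $\omega_t$ differ by more than $2$. For $z^{(t)}\in D_{j_t}$ this gives the density in (b), with

$$v_{z,c}(w)=2\delta^N\sum_e\frac{e_1\cdots e_N\cdot e_{j_1}\cdots e_{j_N}}{\beta(\omega_{c,e})}\cos(\omega_{c,e}w).$$

The bound in (b) holds after decreasing $\delta$.

Finally, $\sum_ee_1\cdots e_N\,e_{j_1}\cdots e_{j_N}$ equals $2^N$ if $(j_1,\dots,j_N)$ is a permutation, and zero otherwise. This is the classical polarization identity. Integrating $\rho$ against the density in (b) now gives (a), with $m_0=\beta(0)$ and $\delta_0=2^{N+1}\delta^N$. □

In each dimension fix a $C^\infty$ function $\psi^\circ$ with values in $[0,1]$, with $\psi^\circ(0)=1$, and with support in the open cube of side one centered at zero. An *$h$-bump* in a set is a function $\psi^\circ((\cdot-y)/h)$ supported in the interior of that set.

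**Lemma 4.** *Let $\tau=h^s$ with $h\le1/N$. For $j\ge2$ let $f_j$ be an $h$-bump or a $(1/N)$-bump in $D_j$. Let $\Gamma$ be a smooth function on $D\times\mathcal P$ which vanishes for $x\notin D_1$ and satisfies $|\partial^a\Gamma|\lesssim h^{-|a|}$ for $|a|\le\lceil s\rceil$. Suppose that $\max_p\Gamma(x,p)=-f(x)$ for an $h$-bump $f$ in $D_1$, and that*

$$\sum_c\prod_{j=1}^N\mu_c(z^{(j)},p)=\tau\,\Gamma(z^{(1)},p)\prod_{j=2}^Nf_j(z^{(j)})\quad\text{on }D_1\times\dots\times D_N\times\mathcal P.\tag{6}$$

*Then the simulator of Lemma 3 has $\|m\|_s\lesssim1$. Every design with regret less than $\delta_0\tau$ has exactly one point in $D_1$, and this point lies in the support of $f$.*

**Proof.** By Lemma 3(a), $m-m_0$ is $\delta_0$ times the sum of the right side of (6) over all permutations of the design points. The smoothness bound follows from (2). At any $z$ at most one permutation contributes. Hence

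$$\max_pm(z,p)=m_0-\delta_0\tau\sum_\pi f(z^{(\pi(1))})\prod_{j\ge2}f_j(z^{(\pi(j))}).$$

The minimum is $m_0-\delta_0\tau$, and a design without the stated property has the value $m_0$. □

### 5.2 Proof of Theorem 1

We have $|a_{\mathbf l}|\le2^N$ and $|\Lambda|\le(L+2)^N$. By Lemmas 1 and 2 and Chebyshev's inequality, at any fixed point

$$|V(z,p)-m(z,p)|\lesssim(L+2)^N\tau$$

with probability at least $3/4$. By Hoeffding's inequality, the median over the batches violates this bound with probability at most $e^{-b/8}\le n^{-d-3}$.

Since $s\kappa\ge1$, the grid has $\lesssim n^d$ points. So the bound holds on the whole grid with probability at least $1-n^{-2}$. The interpolation operator is bounded and reproduces polynomials of degree $\lceil s\rceil$. On this event, therefore,

$$\operatorname{reg}(\hat z_n)\le2\sup|m_n-m|\lesssim(L+2)^N\tau+2^{-Hs}\lesssim(\log n)^N(\log n/n)^{1/\kappa}.$$

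The bound in expectation follows because the regret is at most one. □

### 5.3 Proof of Theorem 2

If $k\alpha>s$, then $B_k\le2/k+(d_z+d_p)/s\le A_1=B_1$. So the maximum in (1) is attained at some $k$ with $k\alpha\le s$, which we fix. For a small constant $\eta\in(0,1)$ put

$$\tau=(\eta/n)^{1/\kappa},\qquad h=\tau^{1/s},\qquad g=\tau^{1/(k\alpha)}\le h.$$

*In the first step of the proof* we construct rough simulators with a smooth expected error. Let $f_+,f_-$ be $h$-bumps in $D_1$ with disjoint supports, and let $f_1=f_--f_+$. Let $f_j$ be an $h$-bump in $D_j$ for $2\le j\le k$, and a $(1/N)$-bump in $D_j$ for $j>k$. Let $\psi$ be an $h$-bump in $\mathcal P$.

Choose a $C^\infty$ function $\phi\ge0$, supported in $(-1,1)^{d_p}$, with $\sum_{q\in\mathbb Z^{d_p}}\phi(\cdot-q)^k=1$. To obtain it, start with a smooth nonnegative function supported there and positive on $[-1/2,1/2]^{d_p}$, and divide by the $k$-th root of the corresponding sum. Put

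$$\phi_q(p)=\psi(p)\,\phi(p/g-q).$$

The number of nonzero $\phi_q$ is $\lesssim(h/g)^{d_p}$, and $\sum_q\phi_q^k=\psi^k$. Functions $\phi_q$ whose indices are distinct and congruent modulo $2$ have disjoint supports.

For signs $\sigma_{j,q}\in\{-1,1\}$, $j\le k$, and for $c\in\{0,1\}^{d_p}$ define

$$\mu_c(x,p)=g^\alpha\sum_{j\le k}f_j(x)\sum_{q\equiv c\ (\mathrm{mod}\ 2)}\sigma_{j,q}\phi_q(p)+\sum_{j>k}f_j(x),$$

$$\mu_*(x,p)=g^\alpha\Big(-f_+(x)-f_-(x)+\sum_{2\le j\le k}f_j(x)\Big)+\sum_{j>k}f_j(x).$$

These functions take values in $[-1,1]$. By (2) and $g\le h$, their $\|\cdot\|_\alpha$-norms are $\lesssim1$, even jointly in $(x,p)$.

Let $\theta\in\{-1,1\}$, and suppose that

$$\sigma_{1,q}\cdots\sigma_{k,q}=\theta\quad\text{for all }q.\tag{7}$$

Since $g^{k\alpha}=\tau$, equation (6) then holds with

$$\Gamma(x,p)=-f_+(x)-f_-(x)+\theta\,\big(f_-(x)-f_+(x)\big)\psi(p)^k.\tag{8}$$

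The function $\psi$ takes both values $0$ and $1$, so $\max_p\Gamma=-f_\theta$. By Lemmas 3(d) and 4, the simulator belongs to $\mathcal Q$ for $C\ge C_0$. Moreover, a design with regret less than $\delta_0\tau$ reveals $\theta$.

*In the second step of the proof* we show that $\theta$ cannot be found. By Lemma 3(c), we may give the procedure all bits in place of the observations. Let $\mathbf P_\theta$ be the joint law of the $(Z_i,P_i)$ and the bits when the signs are uniformly distributed subject to (7). Let $\mathbf P_0$ be the corresponding law for unrestricted uniform signs.

Condition on all $(Z_i,P_i)$. For $j\le k$, the *block* $(j,q)$ consists of the bits with index $c\equiv q$ of those observations $(i,t)$ for which $f_j(Z_i^{(t)})\phi_q(P_i)\ne0$. Let $M_{j,q}$ be its size. The blocks are disjoint, and the laws of all remaining bits do not depend on the signs.

The bits in block $(j,q)$ have means $\sigma_{j,q}y_u$, $u=1,\dots,M_{j,q}$, with $|y_u|\le g^\alpha$. Let $\pi_\pm$ be their joint probability mass functions for $\sigma_{j,q}=\pm1$, and put $T_{j,q}=(\pi_+-\pi_-)/(\pi_++\pi_-)$. Under $\mathbf P_0$ the $T_{j,q}$ are conditionally independent and centered. Their conditional second moments are

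$$\sum\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}\le\sum(\sqrt{\pi_+}-\sqrt{\pi_-})^2=2\Big(1-\prod_u\sqrt{1-y_u^2}\Big)\le2g^{2\alpha}M_{j,q}.$$

For fixed signs the likelihood ratio with respect to $\mathbf P_0$ is $\prod_{j,q}(1+\sigma_{j,q}T_{j,q})$. Under (7), the product of a nonempty proper subset of $\sigma_{1,q},\dots,\sigma_{k,q}$ has mean zero. Hence

$$\frac{d\mathbf P_\theta}{d\mathbf P_0}=\prod_q\Big(1+\theta\prod_{j\le k}T_{j,q}\Big).$$

Bound the conditional divergence of each factor by its $\chi^2$-divergence, and average over the $(Z_i,P_i)$. This gives

$$KL(\mathbf P_\theta,\mathbf P_0)\le2^k\tau^2\sum_q\mathbf E\prod_{j\le k}M_{j,q}.$$

The product counts $k$-tuples of observations, one from each of the blocks $(1,q),\dots,(k,q)$. These observations are distinct, because the slabs are disjoint. There are $\lesssim n^u$ tuples that involve exactly $u$ runs, and each is counted with probability $\lesssim h^{kd_z}g^{ud_p}$. Consequently

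$$KL(\mathbf P_\theta,\mathbf P_0)\lesssim\tau^2\Big(\frac hg\Big)^{d_p}h^{kd_z}\sum_{u=1}^k(ng^{d_p})^u\lesssim\max\{n\tau^{A_k},(n\tau^{B_k})^k\}\le\eta,$$

where we used $\min\{A_k,B_k\}=\kappa$.

For small $\eta$, Pinsker's inequality shows that $\mathbf P_1$ and $\mathbf P_{-1}$ differ by at most $1/2$ on every event. Every test between them then has average error probability at least $1/4$. By the first step, $R_n^{\rm obs}\ge\delta_0\tau/4$. □

### 5.4 Proof of Theorem 3

*Upper bound for $R_n^{\rm err}$.* In Section 2 replace $\kappa$ by $A_N$ and $V$ by $U_{(L+1,\dots,L+1)}$. This statistic uses only the $(Z_i,P_i,Y_i)$. Its bias is $\lesssim2^{-Hs}\le\tau$, and its variance is $\lesssim2^{Hd}/\nu\lesssim\tau^2$. The argument of Section 5.2 applies without the factor $(L+2)^N$.

*Upper bound for $R_n^{\rm seq}$.* Put $\tau=(\log n/n)^{1/A_1}$ and define $H$ as before. The grid of mesh $2^{-H}/\lceil s\rceil$ in $D\times\mathcal P$ has $G\lesssim\tau^{2-A_1}$ points. At each of them draw an array of observations with $N$ columns and $\lfloor n/G\rfloor\gtrsim\tau^{-2}\log n$ rows.

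For a grid point $(z,p)$ of $D^N\times\mathcal P$, let the $i$-th data set take its $j$-th observation from entry $(i,j)$ of the array at $(z^{(j)},p)$. These data sets are independent and have the correct law. By Hoeffding's inequality, with probability at least $1-n^{-2}$ their average error differs from $m(z,p)$ by $\lesssim\tau$ at all grid points. Interpolate and minimize as before.

*Lower bound for $R_n^{\rm err}$.* Put $\tau=(\eta/n)^{1/A_N}=h^s$. Let $\Gamma$ be given by (8) with $\psi$ in place of $\psi^k$, and let $f_j$ be an $h$-bump in $D_j$ for every $j\ge2$. Set

$$\mu_*=\tau\Gamma+\sum_{j\ge2}f_j,\qquad\mu_c=0\quad(c\ne*).\tag{9}$$

For large $n$ we have $|\mu_*|\le1$. Since $\tau\le h^\alpha$, (2) and Lemmas 3 and 4 show that the simulators for $\theta=\pm1$ belong to $\mathcal Q$ for large $C$. Again a regret below $\delta_0\tau$ reveals $\theta$.

The error $Y_i$ is a function of the sum in Lemma 3(b). The two densities of this sum coincide unless $\psi(P_i)\ne0$ and all $N$ design points lie in the supports of the bumps. This event has probability $\lesssim h^d$. On it, both densities are at least $\varphi_N/2$ and differ by at most $N\tau\varphi_N$. So the divergence between the two laws of the sample is $\lesssim n\tau^2h^d=\eta$. For small $\eta$ we obtain $R_n^{\rm err}\ge\delta_0\tau/4$ as before.

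*Lower bound for $R_n^{\rm seq}$.* Put $\tau=(\eta/n)^{1/A_1}=h^s$. Choose $h$-bumps $f_{1,1},\dots,f_{1,n_1}$ in $D_1$ and $\psi_1,\dots,\psi_{n_2}$ in $\mathcal P$, each family with disjoint supports, where $n_1\gtrsim h^{-d_z}$ and $n_2\gtrsim h^{-d_p}$. Let $\psi_0=0$. For $q_1,\dots,q_{n_1}\in\{0,\dots,n_2\}$, use (9) with $(1/N)$-bumps $f_2,\dots,f_N$ and

$$\Gamma(x,p)=\sum_if_{1,i}(x)\big(\psi_{q_i}(p)-1\big).$$

If $q_i=0$ for exactly one $i$, then $\max_p\Gamma=-f_{1,i}$. In that case Lemma 4 applies, and the simulator belongs to $\mathcal Q$ for large $C$.

Again give the procedure the bits. Let $\bar{\mathbf P}$ be the law of its record when the $q_i$ are independent and uniform on $\{1,\dots,n_2\}$. Let $\mathbf P_{i,q}$ be the law when instead $q_i=q$ is fixed.

Let $M_i$ count the calls with $x$ in the support of $f_{1,i}$. Say that the procedure *selects* $i$ if its design has exactly one point in $D_1$ and this point lies in that support. Define

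$$E_i=\{M_i\le8nN/n_1\text{ and }i\text{ is not selected}\}.$$

On every outcome at most $n_1/8+1$ of these events fail. For $n_1\ge8$ we can thus fix $i$ with $\bar{\mathbf P}(E_i)\ge3/4$.

Stop the procedure before a call that would raise $M_i$ above $8nN/n_1$. The stopped record, including the internal randomness, determines whether $E_i$ occurs. From now on all laws refer to this record. Let $M_{i,q}$ count its calls in the support of $f_{1,i}(x)\psi_q(p)$.

Changing $q_i$ from $0$ to $q$ affects only these calls. In each it changes the mean of one bit within $[-\tau,0]$, at a divergence of at most $2\tau^2$ when $\tau\le1/2$. The chain rule, applied conditionally on the other $q_{i'}$, and convexity give

$$KL(\mathbf P_{i,0},\bar{\mathbf P})\le\frac1{n_2}\sum_{q=1}^{n_2}KL(\mathbf P_{i,0},\mathbf P_{i,q})\le\frac{2\tau^2}{n_2}\sum_{q=1}^{n_2}\mathbf E_{i,0}M_{i,q}\le\frac{16Nn\tau^2}{n_1n_2}\lesssim\eta.$$

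For small $\eta$, Pinsker's inequality yields $\mathbf P_{i,0}(E_i)\ge1/2$. Under $\mathbf P_{i,0}$ the regret on $E_i$ is at least $\delta_0\tau$, by Lemma 4. Hence $R_n^{\rm seq}\ge\delta_0\tau/2$. □
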